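# Orientability of Causal Relations in Time Series using Summary Causal Graphs without Causal Sufficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

A summary causal graph records which time series influence which others, without specifying lags. Loranchet and Assaad characterized the micro-level edges that such a graph guarantees to be oriented by a faithful distribution, assuming that there is no hidden confounder. We remove this assumption. For every summary causal graph with one hidden autocorrelated series, we give a necessary and sufficient criterion that can be checked in linear time. It adds exactly one obstruction to the known one: possible confounding of the two endpoints, with no instrument for the edge. The criterion extends to any number of hidden series if at most one can act on the feedback loops through the edge. For lagged edges, and for edges outside feedback loops, it holds under arbitrary stationary confounding. With two hidden series on a feedback loop, the problem becomes coNP-hard.

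## 1 Introduction

The series recorded in an intensive care unit, a surveillance program or a computer system rarely include all the processes that drive them. A patient's unmeasured condition, for example, may act on several monitored signals for days. An association between two signals can then reflect an influence in either direction, or no influence at all.

The causal relations between time-indexed variables form a full-time graph. Experts can seldom specify this graph, but can often provide its summary causal graph (SCG), which has one node per series [Assaad et al., 2024]. Loranchet and Assaad [2025] asked whether the SCG tells us in advance that causal discovery will orient a given edge. Under causal sufficiency, faithfulness and stationarity, they proved that this guarantee fails for $X_t\to Y_t$ exactly when the series $X$ and $Y$ point to each other, both have self-loops, and have the same parents. They left the case of hidden confounders open.

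Several algorithms learn from confounded time series [Malinsky and Spirtes, 2018; Gerhardus and Runge, 2020], and the graphs that they target have been characterized [Gerhardus, 2024]. Mastakouri et al. [2021] give independence tests for the causes of a target series under graphical restrictions. Wang and Zhou [2026] show that complete orientation with background knowledge is NP-hard when there are latent variables. These works concern a given distribution or equivalence class. A guarantee given before seeing data must hold over the infinitely many classes that an SCG allows.

This paper gives such guarantees without causal sufficiency. Theorem 1 provides exact criteria, and reduces to the criterion of Loranchet and Assaad when nothing is hidden. Theorem 2 shows that, unless P = NP, no polynomial-time criterion covers all the remaining configurations.

Section 2 sets up the model. Section 3 proves the main results, Section 4 applies them to causal effects, and Section 5 discusses their limits.

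## 2 Background

We consider finitely many observed series, indexed by $t\in\mathbb Z$, and call $V_t$ a *copy* of the series $V$. A dynamic structural causal model with hidden variables induces a *full-time acyclic directed mixed graph* (FT-ADMG) $G$ on these copies. Its directed edges $V_s\to W_t$ have lag $t-s\ge0$ and form no directed cycle. Its bidirected edges represent hidden common causes and join distinct vertices, called *spouses*. We write $Pa_G$ and $An_G$ for parents and ancestors. Every vertex is its own ancestor.

**Assumption 1 (Stationarity).** The FT-ADMG is invariant under time shifts.

**Assumption 2 (Faithfulness).** The conditional independencies of the observed process are exactly the m-separations of its FT-ADMG. Conditioning sets may be infinite, as when one conditions on the whole past.

Both assumptions hold throughout. We write $u\sim v\mid S$ when $u$ and $v$ are not m-separated by $S$. Two vertices are *inseparable* if no set m-separates them, and $G\equiv G'$ means that the two graphs have the same m-separations.

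Confounding is usually drawn in an SCG with dashed edges [Ferreira and Assaad, 2025]. We list instead the series on which each hidden cause may act.

**Definition 1 (SCG with scopes).** An SCG is a directed graph on the series, possibly with cycles and self-loops, together with sets of series $U_1,\dots,U_m$ called *scopes*. An FT-ADMG is *compatible* with it if:

- $V\to W$ is in the SCG exactly when some $V_s\to W_t$ is in the FT-ADMG;
- $V_s\leftrightarrow W_t$ occurs only if some scope contains both $V$ and $W$.

Causal sufficiency is the case $m=0$. For series, $Pa$ and $An$ refer to the SCG. By stationarity, a directed path of the SCG ending at $V$ lifts to a directed path ending at any given copy of $V$.

We treat the problem both with and without the next assumption.

**Assumption 3 (Hidden autocorrelated series).** The directed edges have a finite, unknown maximal lag. There are unknown subsets $U'_j\subseteq U_j$ such that two distinct vertices are spouses exactly when their series lie in a common $U'_j$.

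This is the graph produced by $m$ independent exogenous hidden series, where $L^j_{t-1}\to L^j_t$ and $L^j$ acts on the members of $U'_j$ at arbitrary lags. Without Assumption 3, edges of both kinds may have arbitrary sets of lags.

**Definition 2 ($s$-orientability).** Let $X\to Y$ be an edge of the SCG and let $\gamma\geq0$, with $X\ne Y$ if $\gamma=0$. Put $x=X_{-\gamma}$ and $y=Y_0$. A *witness* is a pair of compatible graphs $G\equiv G'$, both satisfying the assumptions in force, such that $x\to y$ is in $G$ and $x\notin An_{G'}(y)$. It is *reversing* if $y\in An_{G'}(x)$, and *masking* otherwise. The edge $X_{t-\gamma}\to Y_t$ is *$s$-orientable* if it has no witness.

Thus an $s$-orientable edge, whenever it is present, is fully oriented by a complete constraint-based method that knows the SCG. For $m=0$ this is the notion of Loranchet and Assaad [2025], and only reversing witnesses exist.

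Every stationary FT-ADMG has a process satisfying Assumption 2, so witnesses are never vacuous. To see this, make the hidden variables explicit. For each finite subgraph of the resulting DAG, take an independent Gaussian model faithful to it [Spirtes et al., 2000], with the same parameters for translates. Let each variable be the sequence of its values in these countably many models. The mechanisms are time-invariant. An independence holds exactly when it holds in every factor, and each connection occurs in some factor.

We use one standard description of m-separation. In a set of vertices closed under ancestors, a *district* is a connected component for the bidirected edges within that set. A *block* is a district together with its parents. The augmentation criterion of Richardson [2003] reads:

> $(*)$ $u\sim v\mid S$ if and only if there is a sequence from $u$ to $v$ that avoids $S$ and whose consecutive terms share a block of $An(S\cup\{u,v\})$.

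Each side holds exactly when it holds in some finite subgraph, so $(*)$ applies to our infinite graphs.

Finally, fix the edge $X\to Y$ and put $A=An(Y)$. Two series of $A$ are *linked* if they are the ends of a sequence in $A$, with at least two terms, whose consecutive terms lie in a common scope. In particular, a series is linked to itself exactly when it lies in a scope. We use the following notation:

- $\Delta(V)$ is the set of series linked to $V$, and $\Delta=\Delta(Y)$;
- $Bl(V)=\Delta(V)\cup Pa(\Delta(V)\cup\{V\})$;
- $Pa^+(V)$ is $Pa(V)\cup\{V\}$ if $V$ lies in a scope, and $Pa(V)$ otherwise;
- $Loop$ is the set of series that are descendants of $Y$ and ancestors of $X$.

## 3 Main results

We first collect four consequences of $(*)$. They restate familiar facts on inducing paths and unshielded triples [Spirtes et al., 2000; Richardson and Spirtes, 2002].

**Lemma 1.** *Let $u,v,a$ be distinct vertices.*

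*(a) $u$ and $v$ are inseparable if and only if they share a block of $An(\{u,v\})$, if and only if $u\sim v\mid An(\{u,v\})\setminus\{u,v\}$.*

*(b) Suppose that $u,v$ are inseparable and $v\notin An(u)$. Let $E$ be the district of $v$ in $An(\{u,v\})$. Then $u\in E$, or $u$ has a child in $E\cap An(v)$. In a compatible graph, if $u,v$ are copies of $Z,V\in A$, this gives $Z\in Bl(V)$.*

*(c) If $u\sim a\mid S$, $a\sim v\mid S$ and $a\in An(S\cup\{u,v\})$, then $u\sim v\mid S$.*

*(d) Let $F\equiv F'$, and let $a$ be inseparable from both $u$ and $v$. If $a\in An_F(\{u,v\})$ and $a\notin An_{F'}(\{u,v\})$, then $u$ and $v$ are inseparable.*

*Proof.* (a) Blocks grow with the ancestral set, so sharing a block of $An(\{u,v\})$ implies inseparability. Given $An(\{u,v\})\setminus\{u,v\}$, a connecting sequence can contain only $u$ and $v$, which must then share a block.

(b) By acyclicity, $v$ has no child in $An(\{u,v\})$. The shared block is therefore that of $E$. A child of $u$ in $E$ is not an ancestor of $u$, so it is an ancestor of $v$.

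(c) Both connecting sequences remain valid in $An(S\cup\{u,v\})$, and we concatenate them.

(d) The set $S=An_{F'}(\{u,v\})\setminus\{u,v\}$ omits $a$. Apply (c) in $F$, then (a) in $F'$. ∎

By (b), if two inseparable copies of members of $A$ are not comparable for ancestry, their series are linked. So a masking witness requires $X$ and $Y$ to be linked. A reversing witness requires $\gamma=0$ and $Loop\neq\emptyset$, and the next lemma restricts it further.

**Lemma 2.** *If $(G,G')$ is a reversing witness, then $x$ and $y$ are inseparable from the same vertices of negative time. Moreover,*
$$Y\in Bl(X),\qquad Pa(X)\subseteq Bl(Y),\qquad Pa(Y)\subseteq Bl(X).$$

*Proof.* We use only that $x,y$ are inseparable, $x\in An_G(y)$ and $y\in An_{G'}(x)$. These hypotheses are symmetric. The first claim follows from Lemma 1(d), and $Y\in Bl(X)$ follows from Lemma 1(b) in $G'$.

Let $Z\in Pa(X)$. If a copy of $Z$ of negative time is a parent of $x$ in either graph, call it $u$. Otherwise $u=Z_0$ is a parent of $x$ in both graphs. In either case $u$ is inseparable from $x$, $x\notin An_{G'}(\{u,y\})$, and $y\notin An_G(u)$. By Lemma 1(d), $u$ and $y$ are inseparable. Lemma 1(b) in $G$ gives $Z\in Bl(Y)$. The last inclusion follows by symmetry. ∎

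To construct reversing witnesses, we reduce to DAGs. Call a graph *chained* if any two vertices in the same district are comparable for ancestry. Its *completion* is the DAG in which the parents of $v$ are the other members of the block of $v$'s district in $An(v)$.

**Lemma 3.** *Let $G,G'$ be chained, let $C$ be a set of series, and let $C_t$ be its copies at time $t$. Suppose that the two completions differ only in the orientation of edges within the sets $C_t$. Suppose also that, in the completions, the members of each $C_t$ are pairwise adjacent and have the same parents outside $C_t$. Then $G\equiv G'$.*

*Proof.* A chained graph and its completion have the same ancestor relation. If two vertices share a block of an ancestral set, there is a finite bidirected path in that set (possibly a single vertex) such that each of them lies on the path or has a child on it. All vertices of the path are ancestors of one of them, say $v$. The two vertices then lie in $\{v\}\cup Pa(v)$ in the completion. The converse is immediate. By $(*)$, each graph is equivalent to its completion.

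In the completions, no edge within $C_t$ belongs to an unshielded collider. They therefore have the same skeleton and unshielded colliders. They are equivalent by the theorem of Verma and Pearl [1990], applied to their finite induced subgraphs. ∎

**Lemma 4.** *Let $\gamma=0$ and $X\rightleftarrows Y$. If $Pa(X)=Pa(Y)$, there is a reversing witness satisfying Assumption 3. If $Pa^+(X)=Pa^+(Y)$, there is a reversing witness when Assumption 3 is not imposed.*

*Proof.* For the first claim, realize every SCG edge at lag 1 and use no bidirected edge, as in Loranchet and Assaad [2025]. For the second, realize every SCG edge at every positive lag. If $X$ lies in a scope, make all its copies spouses of one another, and do likewise for $Y$.

In both cases, add all edges $X_t\to Y_t$ to obtain $G$, and add all edges $Y_t\to X_t$ instead to obtain $G'$. In both graphs $X_s$ is an ancestor of $X_t$, and $Y_s$ of $Y_t$, whenever $s<t$. So the graphs are chained. In the second construction, the lagged parents of $X_t$ in either completion are all earlier copies of members of $Pa^+(X)$, and similarly for $Y_t$. Lemma 3 applies to both constructions with $C=\{X,Y\}$. ∎

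We now turn to masking, which has no counterpart under causal sufficiency. Using a cause of $X$ to distinguish causation from confounding is a classical idea [Pearl, 2009]. The following definition identifies the series that serve this purpose whatever the lags are.

**Definition 3 (Instrument).** Let $X\ne Y$ be linked. Let $Dom$ be the set of series in $A$ all of whose directed paths to $Y$ contain $X$. A series $Z$ is an *instrument* for $X\to Y$ if $Z\notin\Delta$, $Z$ has a child in $Dom$, and $Z$ has no child in $\Delta\setminus Dom$.

Note that $X\in Dom$ and $Y\in\Delta\setminus Dom$.

**Lemma 5.** *Let $\gamma=0$, let $X,Y$ be linked, and let $Z$ be an instrument. In every witness $(G,G')$, the vertex $Z_0$ lies on a directed path from $y$ to $x$ in $G'$. In particular, no witness is masking.*

*Proof.* We work in $G'$ unless stated otherwise. Each $V\in Dom$ is an ancestor of $X$, so it has a latest copy $V_{\tau(V)}$ in $An(x)$. We claim that
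$$V\in Dom\ \text{ and }\ V_s\in An(y)\quad\Longrightarrow\quad s<\tau(V).\tag{1}$$
Indeed, a directed path from $V_s$ to $y$ contains some $X_r$, and $r<0$ because $x\notin An(y)$. Shifting by $-r$ gives $V_{s-r}\in An(x)$.

Let $u$ be the latest copy of $Z$ with a child of the form $V_{\tau(V)}$, where $V\in Dom$. Put $S=An(\{u,y\})\setminus\{u,y\}$, and take a directed path $u\to V_{\tau(V)}\to\cdots\to x$. No vertex after $u$ is an ancestor of $u$, by acyclicity, or of $y$, by (1). Hence $x\notin S$ and $u\sim x\mid S$. Since $x\to y$ is in $G$, Lemma 1(c) in $G$ gives $u\sim y\mid S$. So $u$ and $y$ are inseparable by Lemma 1(a).

Suppose that $y\notin An(u)$. As $Z\notin\Delta$, Lemma 1(b) gives an edge $u\to W_s$ with $W\in\Delta$ and $W_s\in An(y)$. Since $Z$ is an instrument, $W\in Dom$, and so $s<\tau(W)$ by (1). Shifting this edge by $\tau(W)-s$ contradicts the choice of $u$.

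Therefore $y\in An(u)$ and $u\in An(x)$, which forces $u=Z_0$. ∎

For the converse, we need a condition under which adding an edge changes no separation. It plays the role of the mark-change conditions for ancestral graphs of Zhang and Spirtes [2005].

**Lemma 6.** *Let $F$ be an acyclic directed mixed graph, not necessarily stationary, with $y\notin An_F(x)$. Let $D\subseteq An_F(y)$ contain $y$ and be connected by bidirected edges within $D$. Suppose that a set $T\ni x$ satisfies:*

*(i) every member of $T$, and every spouse of a member of $T$, lies in $D$ or has a spouse in $D$;*

*(ii) $Pa_F(T)\subseteq T\cup D\cup Pa_F(D)$.*

*Then adding $x\to y$ to $F$ gives an equivalent graph.*

*Proof.* Fix $u,v,S$. Let $\Omega$ and $\Omega^+$ be the sets of ancestors of $S\cup\{u,v\}$ before and after the addition. If $y\notin\Omega$, nothing in $(*)$ changes.

Otherwise $\Omega^+=\Omega\cup An_F(x)$. By (ii), $T\cup An_F(y)$ is closed under ancestors, so $N=\Omega^+\setminus\Omega$ is contained in $T$. Let $E\supseteq D$ be the district of $y$ in $\Omega$. By (i), $E$ contains $T\cap\Omega$ and every spouse of $N$ lying in $\Omega$, and each member of $N$ has a spouse in $E$. Thus $E$ becomes $E\cup N$, and the other districts are unchanged.

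By (ii), and since $x\in T$, the block of $E$ gains exactly the vertices of $N$. The other blocks are unchanged and do not meet $N$. Members of $N$ can therefore be deleted from any connecting sequence, and $(*)$ gives the same answer in both graphs. ∎

**Lemma 7.** *Let $X,Y$ be linked. If $\gamma\geq1$, or if $\gamma=0$ and there is no instrument, then there is a masking witness satisfying Assumption 3.*

*Proof.* In $G'$, let any two distinct vertices whose series share a scope be spouses. We specify the directed edges below, and obtain $G$ by adding all edges $X_{t-\gamma}\to Y_t$.

Let $D$ consist of the copies of members of $\Delta$ in $An_{G'}(y)$. It contains a copy of every member of $\Delta$. So it is connected by bidirected edges, and condition (i) holds for any set $T$ of copies of members of $\Delta$. We will find such a set $T\ni x$ with
$$Pa_G(T)\subseteq T\cup D\cup Pa_{G'}(D).\tag{2}$$
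Lemma 6, applied with translates of $D$ and $T$, then allows any finite number of the new edges to be added one at a time. A connection in $G$ uses only finitely many of them, so $G\equiv G'$.

*Case $\gamma\geq1$.* Realize every SCG edge at the lags $\gamma+1,\dots,2\gamma+1$. If $X\neq Y$, also realize $X\to Y$ at lag 0. No directed path of $G'$ has total lag $\gamma$, so $x\notin An_{G'}(y)$. Both $X_0$ and $X_{-\gamma-1}$ lie in $D$.

Take $T=\{x\}$. A parent of $x$ in $G$ has the form $Z_{-\gamma-\ell}$, with $Z\in Pa(X)$ and $\gamma\le\ell\le2\gamma+1$. In $G'$ it is a parent of $X_0$ if $\ell\le\gamma+1$, and of $X_{-\gamma-1}$ otherwise. This proves (2).

*Case $\gamma=0$.* A member of $Dom\setminus\{X\}$ has a child in $A$, and all its children in $A$ lie in $Dom$. As it is not an instrument, it lies in $\Delta$. Hence $Dom\subseteq\Delta$.

In the SCG, choose a spanning tree of $Dom$ directed towards $X$, and a spanning tree of $A\setminus Dom$ directed towards $Y$. Realize the tree edges at lag 0, all SCG edges at lag 1, and all edges into $Y$ also at lag 2. Both $G'$ and $G$ are acyclic and compatible. In $G'$, neither of $x,y$ is an ancestor of the other.

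Let $T$ consist of the vertices $V_0$ with $V\in Dom$, together with $Y_{-1}$ if $Y\in Pa(Dom)$. For $V\in Dom$, the instantaneous parents of $V_0$ lie in $T$. For a lagged parent $Z_{-1}$ there are four cases.

- If $Z\notin\Delta$, then $Z$ has a child $W\in\Delta\setminus Dom$, because it is not an instrument. So $Z_{-1}$ is a parent of $W_0\in D$.
- If $Z\in Dom$, then $Z_{-1}$ is an ancestor of $X_{-1}$, which is a parent of $y$. So $Z_{-1}\in D$.
- If $Z\in\Delta\setminus(Dom\cup\{Y\})$, the lag-1 version of its tree edge shows that $Z_{-1}\in D$.
- If $Z=Y$, then $Z_{-1}\in T$.

Finally, suppose that $Y_{-1}\in T$. Then $Y_{-2}$ is an ancestor of $X_{-1}$ in $G'$, so $Y_{-2}\in D$. The parents of $Y_{-1}$ in $G$ are among the vertices $Z_{-1},Z_{-2},Z_{-3}$ with $Z\in Pa(Y)$. In $G'$, the first two are parents of $y$ and the third is a parent of $Y_{-2}$. This proves (2). ∎

Lemmas 5 and 7 settle masking for every SCG and every family of scopes. Combining them with the results on reversal gives the main theorem.

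**Theorem 1 ($s$-orientability without causal sufficiency).** *Let $X\to Y$ be an edge of an SCG with scopes, and let Assumptions 1 and 2 hold.*

1. *Let $\gamma\ge1$. With or without Assumption 3, $X_{t-\gamma}\to Y_t$ is **not** $s$-orientable if and only if $X$ and $Y$ are linked.*

2. *Let $X\neq Y$ and let Assumption 3 hold. Suppose that at most one scope meets $Loop$, or that one of $X,Y$ lies in no scope. Then $X_t\to Y_t$ is **not** $s$-orientable if and only if at least one of the following holds:*

   *(R) $X\rightleftarrows Y$ and $Pa(X)=Pa(Y)$;*

   *(M) $X$ and $Y$ are linked and there is no instrument for $X\to Y$.*

3. *Let $X\neq Y$ and do not impose Assumption 3. Suppose that $Loop=\emptyset$, or that neither $X$ nor $Y$ is linked to a series other than itself. Then the equivalence of item 2 holds with $Pa^+$ in place of $Pa$ in (R).*

*Proof.* Each stated obstruction yields a witness, by Lemmas 4 and 7. Conversely, a masking witness forces $X,Y$ to be linked, and for $\gamma=0$ it forces (M) by Lemma 5. This proves item 1. It remains to consider a reversing witness $(G,G')$, for which $X,Y\in Loop$.

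In item 3, the second hypothesis must then hold, so $Bl(X)=Pa^+(X)$ and $Bl(Y)=Pa^+(Y)$. Lemma 2 gives $Y\to X$, $Pa(X)\subseteq Pa^+(Y)$ and $Pa(Y)\subseteq Pa^+(X)$. Since $X\in Pa(Y)$ and $Y\in Pa(X)$, we obtain $Pa^+(X)=Pa^+(Y)$.

In item 2, call a series *active* in a graph if its copies have spouses. If $V$ is active, $V_0$ is inseparable from all its earlier copies. If it is not, Lemma 1(b) shows that the earlier vertices inseparable from $V_0$ are among its finitely many parents. Hence $G$ and $G'$ have the same active series. By the first claim of Lemma 2, $X$ and $Y$ are both active or both inactive.

If both are inactive, $G$ and $G'$ remain compatible after $X$ and $Y$ are deleted from all scopes. The argument for item 3 then gives (R).

If both are active, both lie in a scope. So exactly one scope $U$ meets $Loop$, and $X,Y\in U$ are linked. Suppose that $Z$ is an instrument. By Lemma 5, $z=Z_0$ lies on a directed path from $y$ to $x$ in $G'$, so $Z\in Loop$. Since $Z\notin\Delta$, it is not in $U$. It therefore lies in no scope and is inactive.

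Fix $s<0$ and put $S=An_{G'}(\{X_s,z\})\setminus\{X_s,z\}$. This set contains $y$. It does not meet the directed path from $z$ to $x$, which lies at time 0. Hence $z\sim x\mid S$. Also, $x$ and $X_s$ are spouses, and $x\in An_G(y)\subseteq An_G(S)$. Lemma 1(c) in $G$ gives $z\sim X_s\mid S$. By Lemma 1(a), $z$ is inseparable from every $X_s$ with $s<0$. This contradicts the inactivity of $Z$, so (M) holds. ∎

When $m\le1$, items 1 and 2 cover every edge of every SCG. When $m=0$, only (R) remains. Since (R) forces self-loops on both $X$ and $Y$, it is exactly the criterion of Loranchet and Assaad [2025]. The sets $A$, $Loop$, $Dom$ and $\Delta$ are found by graph searches, so all conditions can be checked in linear time.

As an illustration, take $Z\to X\to Y$ with the scope $\{X,Y\}$ and any self-loops. Here $Z$ is an instrument, so $X_t\to Y_t$ is $s$-orientable although $X_{t-1}\to Y_t$ is not. Under causal sufficiency, by contrast, lagged edges are always the easy ones. In $Z\to M\to X\to Y$ with the scope $\{M,X,Y\}$, the series $Z$ is still an instrument. Adding $M\to Y$ removes $M$ from $Dom$ and destroys the guarantee.

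We next show that the hypotheses of items 2 and 3 reflect a computational barrier.

**Theorem 2.** *Deciding from an SCG whether $X_t\to Y_t$ is $s$-orientable is coNP-hard:*

1. *under Assumption 3, with two disjoint scopes of sizes three and one;*
2. *without Assumption 3, even when $Y$ lies in no scope.*

*Proof.* Item 2 is proved in the appendix. For item 1, let $\Gamma$ be a directed graph with distinct vertices $I^1,J^1,I^2,J^2$. Deciding whether it has vertex-disjoint directed paths from $I^1$ to $J^1$ and from $I^2$ to $J^2$ is NP-complete [Fortune et al., 1980].

Add five series $W,V,X,Y,Q$ and the edges
$$W\to I^1,\quad J^1\to V\to I^2,\quad J^2\to X\to W,\quad Y\to W,\quad Y\to X,\quad Q\to V.$$
Add also an edge to $Y$ from each of $W,V,X,Q,J^1,J^2$. The scopes are $\{W,V,X\}$ and $\{Y\}$. We show that a witness exists exactly when the two paths do.

*From paths to a witness.* The two paths give a simple path from $W$ through $V$ to $X$. Realize at lag 0 the edges of this path, the edge $Q\to V$, and the edges into $Y$ other than $X\to Y$. Realize all other edges at lag 1. Add all $X_t\to Y_t$ to obtain $G$, and all $Y_t\to X_t$ instead to obtain $G'$.

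Both graphs are chained, since each of $W_t,V_t,X_t,W_{t+1}$ is an ancestor of the next, and $Y_t\to W_{t+1}\to Y_{t+1}$. In both completions, the lagged parents of each of $W_t,V_t,X_t,Y_t$ are all earlier copies of $W,V,X,Y,Q,J^1,J^2$. The vertex $W_t$ has no instantaneous parent, and those of $V_t$ are $W_t,Q_t,J^1_t$. Apart from the edge between them, $X_t$ and $Y_t$ both have the instantaneous parents $W_t,V_t,Q_t,J^1_t,J^2_t$. Lemma 3 with $C=\{X,Y\}$ gives $G\equiv G'$.

*From a witness to paths.* Since $X,Y$ are not linked, any witness $(G,G')$ is reversing. Its graphs have the same active series, so we may shrink the scopes to those series. Lemma 2 then gives $Q\in Bl(X)$, which forces $V$ and $X$ to be active. All their copies are thus spouses in both graphs.

Let $V_\tau$ be the latest copy of $V$ in $An_G(x)$, and put $v=V_{\tau+1}$. Let $q$ be the latest copy of $Q$ that is a parent of $v$ in $G$. We make three observations.

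First, $q$ and $x$ are separable. Otherwise, as $q$ has no parents or spouses, Lemma 1(b) gives it a child $V_r\in An_G(x)$. Then $r\le\tau$, and shifting this edge contradicts the choice of $q$.

Second, $v$ and $y$ are inseparable. If $x\notin An_{G'}(v)$, this is Lemma 1(d) with $a=x$. If $x\in An_{G'}(v)$, note that $y$ lies in the block of $x$'s district in $An_{G'}(x)$, by Lemma 1(b). That block is contained in the block of $v$'s district in $An_{G'}(v)$, so Lemma 1(a) applies.

Third, $v\notin An_G(y)$. Indeed, $v$ is inseparable from both $q$ and $x$, and $v\notin An_G(\{q,x\})$. Since $q,x$ are separable, Lemma 1(d) gives $v\notin An_{G'}(\{q,x\})$, and hence $v\notin An_{G'}(\{q,y\})$. If $v\in An_G(y)$, Lemma 1(d) with $a=v$ makes $q,y$ inseparable. With $a=y$, it then makes $q,x$ inseparable, a contradiction.

As $V$ and $Y$ are not linked, the last two observations give $y\in An_G(v)$. After a shift, $G$ contains a directed path
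$$X_{-1}\to Y_{-1}\to\cdots\to V_\tau\to\cdots\to X_0 .$$
No series $N\ne X$ occurs twice on it. Otherwise, shifting the segment from $N_0$ to $X_0$ back by one would close a directed cycle through $X_{-1}$. The path therefore projects to a simple cycle of the SCG, necessarily of the form
$$X\to Y\to W\to I^1\to\cdots\to J^1\to V\to I^2\to\cdots\to J^2\to X.$$
This cycle contains the two disjoint paths of $\Gamma$. ∎

## 4 Implications on Causal Effects Identification

Loranchet and Assaad [2025, Propositions 2 and 3] deduce from their criterion that certain total and controlled direct effects are identifiable after discovery. Theorem 1 shows that these conclusions need the absence of confounding at only one series. Call $V$ *resolved* if it lies in no scope and no other series $W$ satisfies both $W\rightleftarrows V$ and $Pa(W)=Pa(V)$.

**Proposition 1.** *Let Assumptions 1–3 and positivity hold, with any number of hidden series. If $X$ is resolved, the total effect of $X_{t-\gamma}$ on $Y_t$ is identifiable from the SCG and the distribution. If $Y$ is resolved, so is the controlled direct effect with the other parents of $Y_t$ held fixed.*

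*Proof.* Let $V$ be resolved, let $G\equiv G'$ be compatible, and let $u\to V_t$ be an edge of $G$. By items 1 and 2 of Theorem 1, $u\in An_{G'}(V_t)$. Since $V_t$ has no spouse, Lemma 1(b) shows that $u\to V_t$ is an edge of $G'$. By symmetry, the SCG and the distribution determine the parents of $V_t$.

An unconfounded treatment can be adjusted for by its parents [Pearl, 2009], and its effect on one of those parents is null. This identifies the total effect. For an unconfounded outcome, intervening on all its parents is the same as conditioning on them. This identifies the controlled direct effect, which is null if $X_{t-\gamma}$ is not a parent. ∎

## 5 Discussion

Orientation can be guaranteed in advance without causal sufficiency. With one hidden autocorrelated series, the only new obstruction is a possibly confounded edge that is lagged or has no instrument. Some knowledge about confounding is indispensable: if a scope contains all series, Lemma 7 shows that no edge is $s$-orientable.

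For instantaneous edges outside the hypotheses of Theorem 1, we give no exact criterion and no upper bound on the complexity. The lemmas still decide many such cases. Conditions (R) and (M) always rule out $s$-orientability. An edge between linked series is $s$-orientable if it has an instrument that is not a descendant of $Y$. An edge between unlinked series is $s$-orientable if one of the displayed conditions of Lemma 2 fails.

Our guarantees concern edges that are actually present, and use the conditional independencies of the whole process. The negative results apply equally to constraint-based methods restricted to a finite window, but the positive results may require conditioning on an infinite past. Other information, such as non-Gaussianity, may orient more edges. As in the causally sufficient case, every directed edge of the SCG must be realized at some lag. Finite-window guarantees and SCGs with uncertain edges are natural next questions.

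## References

- Assaad, C. K., Devijver, E., Gaussier, E., Gössler, G., and Meynaoui, A. (2024). Identifiability of total effects from abstractions of time series causal graphs. *UAI*.
- Ferreira, S. and Assaad, C. K. (2025). Identifying macro conditional independencies and macro total effects in summary causal graphs with latent confounding. *AAAI*.
- Fortune, S., Hopcroft, J., and Wyllie, J. (1980). The directed subgraph homeomorphism problem. *Theoretical Computer Science* 10.
- Gerhardus, A. (2024). Characterization of causal ancestral graphs for time series with latent confounders. *Annals of Statistics* 52.
- Gerhardus, A. and Runge, J. (2020). High-recall causal discovery for autocorrelated time series with latent confounders. *NeurIPS*.
- Loranchet, T. and Assaad, C. K. (2025). Orientability of causal relations in time series using summary causal graphs and faithful distributions. arXiv:2508.21742. Also *AISTATS 2026*, PMLR 300:235–243.
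- Malinsky, D. and Spirtes, P. (2018). Causal structure learning from multivariate time series in settings with unmeasured confounding. *KDD Workshop on Causal Discovery*.
- Mastakouri, A. A., Schölkopf, B., and Janzing, D. (2021). Necessary and sufficient conditions for causal feature selection in time series with latent common causes. *ICML*.
- Pearl, J. (2009). *Causality*, 2nd edition. Cambridge University Press.
- Richardson, T. (2003). Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics* 30.
- Richardson, T. and Spirtes, P. (2002). Ancestral graph Markov models. *Annals of Statistics* 30.
- Spirtes, P., Glymour, C., and Scheines, R. (2000). *Causation, Prediction, and Search*, 2nd edition. MIT Press.
- Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. *UAI*.
- Wang, T.-Z. and Zhou, Z.-H. (2026). Complete causal structure identification with background knowledge is NP-hard in the presence of latent variables. arXiv:2612.24476.
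- Zhang, J. and Spirtes, P. (2005). A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. *UAI*.

## Appendix: Hardness under arbitrary confounding

We prove item 2 of Theorem 2 by reduction from satisfiability. Take a formula with nonempty clauses $1,\dots,k$. For literal occurrences $a,b$, write $a\prec b$ if $a$ lies in an earlier clause than $b$ and the two literals are not complementary.

The series are $X$ and $Y$, two series $P^a,W^a$ for each occurrence $a$, and a series $R^{ab}$ for each pair $a\prec b$. Call $X$ and all $W^a$ and $R^{ab}$ *free*. Each free series is a parent of every series, including itself. The other edges are
$$Y\to P^a,\qquad Y\to R^{ab},\qquad P^a\to W^a,\qquad P^a\to R^{ab},$$
and $Y\to W^a$ for $a$ in clause 1. The scopes are:

- $\{W^a,W^b\}$ for $a,b$ in consecutive clauses;
- $\{W^a,X\}$ for $a$ in clause $k$;
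- $\{P^b\}\cup\{R^{ab}:a\prec b\}$ for each $b$.

Every series is an ancestor of $Y$, and $Y$ lies in no scope. No $P^a$ lies in $Bl(Y)$. For $a\neq b$, we have $P^a\in Bl(P^b)$ exactly when $a\prec b$.

*From a witness to an assignment.* Any witness $(G,G')$ is reversing. Let $E$ be the district of $x$ in $An_{G'}(x)$. By Lemma 1(b), $y$ has a child in $E$, which must be a copy of some $W^a$ with $a$ in clause 1. A bidirected path in $E$ from this child to $x$ contains, for each clause $i$, a copy of some $W^{a_i}$ with $a_i$ in that clause. Let $u_i$ be a copy of $P^{a_i}$ that is its parent in $G'$.

Each $u_i$ is inseparable from $x$ by Lemma 1(a), and hence from $y$ by Lemma 1(d). Since $P^{a_i}\notin Bl(Y)$, Lemma 1(b) forces $y\in An_G(u_i)$. Thus $x$ is an ancestor of every $u_i$ in $G$, and of none in $G'$. By Lemma 1(d), the $u_i$ are pairwise inseparable. By Lemma 1(b), any two of the $a_i$ are comparable for $\prec$. No two are complementary, so the formula is satisfiable.

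*From an assignment to a witness.* Choose a true occurrence $a_i$ in each clause, and abbreviate $a_i$ to $i$ in superscripts. Form the list
$$Y,\ \ P^1,W^1,R^{12},\dots,R^{1k},\ \ P^2,W^2,R^{23},\dots,R^{2k},\ \ \dots,\ \ P^k,W^k.$$
Let $C$ consist of $X$ and the listed series. Both graphs contain:

- at lag 1, every edge that leaves a free series or enters a series outside $C$;
- at lag 0, every SCG edge from an earlier to a later listed series;
- an instantaneous bidirected edge between any two distinct listed series that share a scope.

In $G$, place $X$ first and add instantaneous edges from it to all listed series. In $G'$, place $X$ last, add instantaneous edges to it from all listed free series, and add all $W^k_t\leftrightarrow X_t$.

Both graphs are compatible, because each non-free parent of a member of $C$ is listed before that member. In both, consecutive members of $C_t$ are joined by a directed edge, so the graphs are chained.

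In either completion, the parents of $c\in C_t$ outside $C_t$ are exactly the free series at time $t-1$. Moreover, every predecessor of $c$ in $C_t$ is a parent of $c$ in the completion:

- A free predecessor is already a parent of $c$.
- If $Y_t$ precedes $c$, it is a parent of $c$, or its child $W^1_t$ lies in the district of $c$ in $An(c)$.
- If $P^i_t$ precedes $c$, it has a child in that district. This child is $W^i_t$ when $c$ is $X_t$ or some $W^j_t$. It is $R^{ij}_t$ when $c$ is $P^j_t$ or some $R^{lj}_t$.

Lemma 3 gives $G\equiv G'$. Since $x\to y$ is in $G$ and $y\in An_{G'}(x)$, the pair is a witness. Hence $X_t\to Y_t$ is $s$-orientable exactly when the formula is unsatisfiable. ∎
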